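\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\fq}{\mathfrak{q}}
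\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}
\title{Deep neural network expression rates for optimal stopping\\ beyond the Monte Carlo exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonon proved that the value function of a $d$-dimensional optimal stopping problem with $T$ periods can be approximated to accuracy $\varepsilon$ in $L^2$ by a ReLU network of size $\kappa d^{\fq}\varepsilon^{-\fr}$. His construction has $\fr\geq 8\cdot 12^{T-1}$. We show that, for every $T$, an exponent $\fr<3/2$ is attainable in exponential L\'evy models with the usual payoffs, and more generally for transition maps and rewards of linear growth that can be evaluated by Boolean circuits of logarithmic depth. This is below the Monte Carlo exponent $2$ by a margin that does not depend on the horizon. In Gonon's general framework, with fewer hypotheses, we obtain the exponent $\max(2,\bar\alpha)$ up to logarithms, where $\bar\alpha$ describes the cost of emulating a single path. Both results hold in a weighted uniform norm on $\R^d$, with polynomial dependence on $d$. A lower bound for basket put options shows that the exponent $2$ is optimal for networks of polylogarithmic depth and that no networks achieve an exponent below $1$.
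\end{abstract}

\section{Introduction}
\label{sec:intro}
Neural networks have become a standard tool for pricing options on many assets, including options with early exercise; see, e.g., \cite{BCJ19}. Expressivity results give a partial explanation. They state that the price can be approximated to accuracy $\varepsilon$ by a network whose size is polynomial in $\varepsilon^{-1}$ and in the dimension $d$. For European options we refer to \cite{GHJW23} and \cite{GS21}, and to \cite{EGJS22} for very fast rates in a model with product structure. For optimal stopping of a Markov process over $T$ periods, \cite{Gonon22} constructed ReLU networks of size at most $\kappa d^{\fq}\varepsilon^{-\fr}$ that approximate the value function in $L^2(\rho^d)$, for a given probability measure $\rho^d$. Polynomial bounds were later proved for dual martingales by \cite{YW25}, for optimal switching by \cite{YW26} and for Markov decision processes by \cite{JKK25}.

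This article is concerned with the exponent $\fr$. The backward induction of \cite{Gonon22} produces exponents with $\fr_t\geq 12\fr_{t+1}+8$, hence $\fr\geq 8\cdot12^{T-1}$. The natural benchmark is the Monte Carlo exponent $2$. For fixed $T$, multilevel methods in the sense of \cite{Giles08} estimate the value at a single point at a cost close to $\varepsilon^{-2}$; see \cite{ZWBG23}, \cite{SW23} and \cite{SWB26}. We prove that networks reach this benchmark simultaneously at all points, and that in the standard models they surpass it. Up to powers of $d$ and $\log(e/\varepsilon)$, the results are as follows.
\begin{itemize}
\item Under hypotheses weaker than those of \citet[Theorems~3.4 and~3.8]{Gonon22}, size $\varepsilon^{-\max(2,\bar\alpha)}$ suffices for a weighted uniform error $\varepsilon$ on $\R^d$ (Theorem~\ref{thm:general}). In Gonon's basic framework, $\bar\alpha$ is the exponent assumed for the rewards and transition maps themselves.
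\item If the rewards and transition maps can be evaluated in logarithmic parallel time, then with $n$ periods remaining size $\varepsilon^{-r_n}$ suffices (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:rn}
r_n=\frac32-\frac{1}{2(2^n-1)},\qquad\text{so that}\quad r_1=1,\quad r_2=\tfrac43,\quad r_3=\tfrac{10}{7},\ \ldots
\end{equation}
This is the main result. It applies to exponential L\'evy models, to discrete diffusions with suitable coefficients and to their running extrema.
\item For basket put options in exponential L\'evy models, the product of size and depth must in general be of order $\varepsilon^{-2}$ at least (Theorem~\ref{thm:lower}).
\end{itemize}
For exponential L\'evy models the optimal exponent is therefore exactly $2$ among networks of polylogarithmic depth, whereas among all networks it lies in $[1,3/2)$. Both statements hold for every horizon. We do not determine the second exponent when $n\geq2$. As in \cite{Gonon22}, $T$ is fixed and $\kappa,\fq$ depend on it, and size means the number of non-zero parameters. The networks in Theorem~\ref{thm:main} are very deep and their weights have very many digits, so that theorem does not provide a faster pricing algorithm.

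Several ideas in the proofs come from earlier work. Our multilevel estimators are variants of the one with deterministic levels in \cite{SWB26}. We use the bit extraction technique of \cite{BMM98}, which is known to improve rates on smoothness classes in fixed dimension; see \cite{Yar18} and \cite{Siegel23}. Running many computations in one integer by the Chinese remainder theorem is familiar from homomorphic encryption, see \cite{CCK13}. Reducing the degree of a polynomial by comparing a sum with a subsample is due to \cite{AW15}. Medians are used to pass to uniform bounds in \cite{LSYZ21} and \cite{Siegel23}. The step that is specific to optimal stopping is Proposition~\ref{prop:finite}. There we express a nested estimator of accuracy $\delta$ by an arithmetic formula of length about $\delta^{-3}$ and degree about $\delta^{-1}$, regardless of the number of nestings. This is what keeps $r_n$ away from $2$.

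Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} states the assumptions and results and applies them to specific models. All longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation}
The horizon $T\in\N$ is fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\Lip$ for the Euclidean Lipschitz constant. We set $\clip_M(z)=\max(-M,\min(z,M))$, $\lfloor z\rfloor_j=2^{-j}\lfloor 2^jz\rfloor$ and $y_{1:s}=(y_1,\ldots,y_s)$. Statement numbers in \cite{Gonon22} refer to the arXiv version of October 2022.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The optimal stopping problem}
For each $d\in\N$ let $Y^d_0,\ldots,Y^d_{T-1}$ be independent random vectors in $\R^d$, independent also of the initial state, and let
\[
X^d_{t+1}=f^d_t(X^d_t,Y^d_t),\qquad t=0,\ldots,T-1,
\]
with measurable maps $f^d_t\colon\R^d\times\R^d\to\R^d$. Stopping at time $t$ in state $x$ yields the reward $g_d(t,x)$. The value function is given by $V_d(T,\cdot)=g_d(T,\cdot)$ and
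\begin{equation}\label{eq:value}
V_d(t,x)=\max\big(g_d(t,x),C_d(t,x)\big),\qquad C_d(t,x)=\E\big[V_d(t+1,f^d_t(x,Y^d_t))\big].
\end{equation}
Here $C_d$ is the continuation value. Under each set of assumptions below, these expectations are finite for all $x\in\R^d$.

\subsection{Deep neural networks}
\label{subsec:nn}
Let $\varrho(z)=\max(z,0)$ act componentwise. A neural network of depth $L$ is a map $\mathcal W_L\circ\varrho\circ\mathcal W_{L-1}\circ\cdots\circ\varrho\circ\mathcal W_1$ with affine maps $\mathcal W_\ell(z)=A^\ell z+b^\ell$. Its size is the number of non-zero entries of all $A^\ell$ and $b^\ell$. We use the following standard rules; see \citet[Section~2]{OPS20}, \citet[Lemma~3.2]{GS21} and \citet[Lemma~4.9]{Gonon22}.
\begin{itemize}
\item Under composition of two networks the depths add, and the size is at most twice the sum of the sizes.
\item A tuple or a linear combination of networks of equal depth has that depth, and its size is at most the sum of the sizes.
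\item A scalar network $\phi$ can be given any larger depth $L$, with size at most $2\,\size(\phi)+4L$.
\item Fixing some of the inputs preserves the depth and does not increase the size.
\end{itemize}
If the depth exceeds the size, then some $A^\ell$ vanishes and the network is constant. We may therefore always assume $\dep(\phi)\leq\max(\size(\phi),1)$.

\subsection{Boolean circuits}
\label{subsec:circuits}
A circuit consists of NOT gates and AND gates with two inputs. Its depth is the length of a longest path. The elements of $\D_b=2^{-b}\Z\cap[-2^b,2^b]$ are called numbers of length $b$. The \emph{digits} of $z\in\D_b$ are the $2b+2$ binary digits of the integer $2^b(z+2^b)$. It is classical that the sum and the maximum of $N$ numbers of length $N$, and the product and the comparison of two such numbers, are computed by circuits of depth $O(\log(2N))$; see \citet[Chapter~1]{Vollmer99}. The same then holds for changes of length, for multiplication by a fixed power of two and for $\lfloor\cdot\rfloor_j$.

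\section{DNN Expression Rates for Optimal Stopping Problems}
\label{sec:results}

We first treat data that are only assumed to be approximable by networks. We then introduce the framework of the main result, and finally turn to specific models and to the lower bound.

\subsection{General framework}
Fix constants $c\geq1$, $p,q,\alpha_f,\alpha_g,\zeta\geq0$, $\beta>0$ and $\bar p\geq\max(p,2)$. The following conditions are required for all $d$ and $t$.

\begin{assumption}[Dynamics]\label{ass:dyn}
It holds that $\E[\|Y^d_t\|^{2\bar p}]\leq cd^q$ and $\E[\|f^d_t(x,Y^d_t)\|^{2\bar p}]\leq cd^q(1+\|x\|^{2\bar p})$ for all $x\in\R^d$. For every $\varepsilon\in(0,1]$ there is a network $\eta_{\varepsilon,d,t}$ with $\size(\eta_{\varepsilon,d,t})\leq cd^q\varepsilon^{-\alpha_f}$, $\Lip(\eta_{\varepsilon,d,t})\leq cd^q\varepsilon^{-\zeta}$ and
\[
\|f^d_t(x,y)-\eta_{\varepsilon,d,t}(x,y)\|\leq\varepsilon cd^q(1+\|x\|^p+\|y\|^p),\qquad x,y\in[-\varepsilon^{-\beta},\varepsilon^{-\beta}]^d.
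\]
\end{assumption}

\begin{assumption}[Rewards]\label{ass:reward}
It holds that $|g_d(t,0)|\leq cd^q$. For every $\varepsilon\in(0,1]$ there is a network $\phi_{\varepsilon,d,t}$ with $\size(\phi_{\varepsilon,d,t})\leq cd^q\varepsilon^{-\alpha_g}$, $\Lip(\phi_{\varepsilon,d,t})\leq cd^q$ and
\[
|g_d(t,x)-\phi_{\varepsilon,d,t}(x)|\leq\varepsilon cd^q(1+\|x\|^p),\qquad x\in\R^d.
\]
\end{assumption}

Put
\begin{equation}\label{eq:alphabar}
\lambda=\max\Big(1,\frac1{\beta(\bar p-1)}\Big),\qquad \bar\alpha=\max\big(\alpha_g,\ \lambda(1+\zeta)^{T-1}\alpha_f\big).
\end{equation}
We say that networks indexed by $d$ and $\varepsilon$ have \emph{polylogarithmic depth} if their depth is bounded by a polynomial in $d$ and $\log(e/\varepsilon)$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:reward} there are $\kappa,\fq\in[0,\infty)$ such that for all $\varepsilon\in(0,1]$, $d\in\N$ and $t\in\{0,\ldots,T\}$ some network $\psi_{\varepsilon,d,t}$ satisfies
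\[
\sup_{x\in\R^d}\frac{|V_d(t,x)-\psi_{\varepsilon,d,t}(x)|}{(1+\|x\|)^{\bar p}}\leq\varepsilon,\qquad
\size(\psi_{\varepsilon,d,t})\leq\kappa\big(d\log(e/\varepsilon)\big)^{\fq}\,\varepsilon^{-\max(2,\bar\alpha)}.
\]
If the networks $\eta_{\varepsilon,d,t}$ and $\phi_{\varepsilon,d,t}$ have polylogarithmic depth, then so do the networks $\psi_{\varepsilon,d,t}$.
\end{theorem}

The proof is given in Section~\ref{subsec:proofgeneral}.

\begin{remark}
If $\int\|x\|^{2\bar p}\rho^d(dx)$ grows polynomially in $d$, then dividing $\varepsilon$ by a polynomial in $d$ turns the weighted bound into an $L^2(\rho^d)$-error of at most $\varepsilon$. Hence Theorem~\ref{thm:general} contains both approximation theorems of \cite{Gonon22}, and the networks depend on $\rho^d$ only through this moment bound. His basic framework is covered with $\bar p=\max(p,2)$, $\zeta=0$ and $\beta=1$, by his Lemma~4.5, and then $\bar\alpha=\max(\alpha_f,\alpha_g)$. His refined framework is covered with $\bar p=m\max(p,2)$. There he imposes an additional growth bound on $\eta_{\varepsilon,d,t}$, with an exponent $\theta$, and the condition $\zeta<\min(1,\beta m-\theta)/(T-1)$. We need neither. When the latter holds, the factor $(1+\zeta)^{T-1}$ in \eqref{eq:alphabar} is at most $e$.
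\end{remark}

\subsection{Refined framework}
To go below the exponent $2$ we replace approximability by networks with a condition on how the data can be computed.

\begin{definition}\label{def:par}
A family of maps $F_d\colon\R^{k_d}\to\R^{k_d'}$, $d\in\N$, is \emph{parallelizable} if there is a constant $C$ such that $k_d,k'_d\leq Cd^C$ and the following holds for all $d,b\in\N$.
\begin{itemize}
\item[(a)] On $[-2^b,2^b]^{k_d}$, the norm and the Lipschitz constant of $F_d$ with respect to $\|\cdot\|_\infty$ are at most $(2^bd)^C$.
\item[(b)] For some $b'\leq C(b+\log d)$, a circuit of depth at most $C\log(2db)$ maps the digits of each $z\in\D_b^{k_d}$ to the digits of a point $z'\in\D_{b'}^{k'_d}$ with $\|F_d(z)-z'\|_\infty\leq2^{-b}$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:par}
Consider maps between spaces whose dimensions are polynomial in $d$. By Lemma~\ref{lem:par} below, any composition of a bounded number of affine maps with polynomially bounded coefficients, pairwise products of coordinates and maxima of arbitrarily many coordinates is parallelizable. This includes ReLU networks of bounded depth with polynomial width and polynomially bounded weights. It also includes discounted calls and puts on a basket $\sum_iw_ix_i$, on $\max_ix_i$ or on $\min_ix_i$, with polynomially bounded weights and strikes. We call these the \emph{standard payoffs}. They are exactly realized by networks of size polynomial in $d$, so they also satisfy Assumption~\ref{ass:reward} with $\alpha_g=0$ and any $p$.
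\end{example}

\begin{assumption}[Parallelizable data]\label{ass:par}
For each $t$, the families $(f^d_t)_{d\in\N}$ and $(g_d(t,\cdot))_{d\in\N}$ are parallelizable. For all $d,t$ and $x,y\in\R^d$,
\[
\|f^d_t(x,y)\|\leq cd^q(1+\|x\|)(1+\|y\|),\qquad |g_d(t,x)|\leq cd^q(1+\|x\|),\qquad \E[\|Y^d_t\|^2]\leq cd^q.
\]
\end{assumption}

Apart from the second moment, the law of the noise is arbitrary. No density is needed, and nothing is assumed about the exercise boundary. The following is the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:par} there are $\kappa,\fq\in[0,\infty)$ such that for all $\varepsilon\in(0,1]$, $d\in\N$ and $t\in\{0,\ldots,T-1\}$ some network $\psi_{\varepsilon,d,t}$ satisfies
\[
\sup_{x\in\R^d}\frac{|V_d(t,x)-\psi_{\varepsilon,d,t}(x)|}{(1+\|x\|)^{2}}\leq\varepsilon,\qquad
\size(\psi_{\varepsilon,d,t})\leq\kappa\big(d\log(e/\varepsilon)\big)^{\fq}\,\varepsilon^{-r_{T-t}},
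\]
with $r_n$ as in \eqref{eq:rn}. In particular, after enlarging $\kappa$, the size is at most $\kappa d^{\fq}\varepsilon^{-3/2}$.
\end{theorem}

The proof occupies Sections~\ref{subsec:packing}--\ref{subsec:proofmain}.

\begin{corollary}
For $t<T$, Theorems~\ref{thm:general} and~\ref{thm:main} remain true with $C_d(t,\cdot)$ in place of $V_d(t,\cdot)$.
\end{corollary}
\begin{proof}
Backward induction gives $|C_d(t,x)|\leq A(1+\sum_i|x_i|)$ with $A$ polynomial in $d$. Replace $g_d(t,x)$ by $-A(1+\sum_i|x_i|)$ at the one date $t$. The assumptions continue to hold, and the new value function at time $t$ is $C_d(t,\cdot)$.
\end{proof}

\subsection{Exponential L\'evy models}
In an exponential L\'evy model, $f^d_t(x,y)=(x_1y_1,\ldots,x_dy_d)$ and $Y^d_{t,i}=\exp(L^d_{t+1,i}-L^d_{t,i})$ for a $d$-dimensional L\'evy process $L^d$. The Black--Scholes model with arbitrary correlations is a special case.

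\begin{corollary}\label{cor:levy}
Consider exponential L\'evy models with $\sup_{d,i}\E[\exp(4L^d_{1,i})]<\infty$ and standard payoffs. Then Theorem~\ref{thm:main} applies. Theorem~\ref{thm:general} applies with $\bar p=2$, exponent $2$ and polylogarithmic depth.
\end{corollary}
\begin{proof}
We have $\E[\|Y^d_t\|^4]=O(d^2)$ and $\|f^d_t(x,y)\|\leq\|x\|\|y\|$. Together with Example~\ref{ex:par} this gives Assumption~\ref{ass:par} and the moment bounds in Assumption~\ref{ass:dyn}. By \citet[Lemma~4.1]{Gonon22}, the product on $[-\varepsilon^{-1},\varepsilon^{-1}]^2$ is approximated within $\varepsilon$ by a network of size $O(\log(e/\varepsilon))$ and global Lipschitz constant $O(\varepsilon^{-1})$. Using it in each coordinate gives Assumption~\ref{ass:dyn} with $p=\bar p=2$, $\beta=\zeta=1$, polylogarithmic depth and any $\alpha_f>0$. Choose $\alpha_f$ so small that $\bar\alpha\leq2$.
\end{proof}

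The next result limits what is possible in this class. Its proof is given in Section~\ref{subsec:prooflower}.

\begin{theorem}\label{thm:lower}
Let $g_d(t,x)=(1-\frac1d\sum_{i}x_i)^+$. There is an absolute constant $c_0>0$ such that for each $d\geq4$ there exist an exponential L\'evy model and a probability measure $\rho^d$ on $(0,d]^d$ with the following property. Every network $\psi$ with
\[
\|V_d(T-1,\cdot)-\psi\|_{L^2(\rho^d)}\leq\varepsilon_d:=c_0\,d^{-5/2}\,2^{-d/2}
\]
satisfies $\size(\psi)\cdot\dep(\psi)\geq c_0\,d^{-2}\,2^d$. The process $L^d$ is the sum of a drift $-\log5$ in each coordinate and a compound Poisson process of rate one with jumps in $[0,\log5]^d$.
\end{theorem}

\begin{remark}
These models satisfy the hypotheses of Corollary~\ref{cor:levy}, and all moments of $\rho^d$ are polynomial in $d$. Suppose that, for all $d$ and $\varepsilon$, accuracy $\varepsilon$ is achieved with size $\kappa d^{\fq}\varepsilon^{-\fr}$ and depth $\kappa d^{\fq}\varepsilon^{-\mathfrak s}$. Taking $\varepsilon=\varepsilon_d$ and letting $d\to\infty$ gives $\fr+\mathfrak s\geq2$. Thus $\fr\geq2$ at polylogarithmic depth. Since the depth can always be bounded by the size, $\fr\geq1$ in general, and $r_1=1$ is optimal. The same bounds hold at any date $t<T$ if the rewards after $t+1$ are set to zero.
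\end{remark}

\subsection{Discrete diffusion models and running extrema}

\begin{corollary}
Let $f^d_t(x,y)=x+\mu^d_t(x)+\sigma^d_t(x)y$ and let $Y^d_t$ be Brownian increments over a fixed time grid. Suppose that $\mu^d_t$ and $\sigma^d_t$ are parallelizable with all entries bounded in modulus by $cd^q(1+\|x\|)$, and that the rewards are as in Assumption~\ref{ass:par}. Then Theorem~\ref{thm:main} applies. Moreover, the conditions on the dynamics in Assumption~\ref{ass:par} are preserved when the state is extended by the running maximum or minimum of its coordinates.
\end{corollary}
\begin{proof}
The transition map of the extended process is $((x,z),y)\mapsto(f^d_t(x,y),\max(z,\max_if^d_{t,i}(x,y)))$, or its analogue with minima, where the noise is padded by a zero coordinate. In all cases the growth bound is immediate and Lemma~\ref{lem:par} shows that the transition map is parallelizable.
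\end{proof}

\section{Proofs}
\label{sec:proofs}

After some preparations in Section~\ref{subsec:aux}, we prove Theorem~\ref{thm:general} in Section~\ref{subsec:proofgeneral}. Section~\ref{subsec:packing} shows how a network can evaluate one formula at many points at once. Section~\ref{subsec:finite} applies this to optimal stopping on a finite state space, and Section~\ref{subsec:proofmain} deduces Theorem~\ref{thm:main}. Section~\ref{subsec:prooflower} contains the lower bound.

In Sections~\ref{subsec:aux}--\ref{subsec:proofmain}, $J\in\N$ is an accuracy parameter. We write
\[
A\lesssim B\qquad\text{if}\qquad A\leq(2dJ)^CB,
\]
where $C$ depends only on $T$ and on the constants in the assumptions. In particular, $C$ never depends on $d$, $J$, $x$ or on a level $j\leq J$. Whenever an induction increases $C$, it runs over the dates and so has at most $T$ steps.

\subsection{Auxiliary results}
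\label{subsec:aux}
Fix $d$ and $t<T$, and put $n=T-t$ and $V=V_d(t,\cdot)$. Rename $Y^d_t,\ldots,Y^d_{T-1}$ as $Y_1,\ldots,Y_n$, with laws $\nu_1,\ldots,\nu_n$. Define
\[
\xi_0=x,\qquad \xi_s=f^d_{t+s-1}(\xi_{s-1},y_s),\qquad G_s(x,y_{1:s})=g_d(t+s,\xi_s).
\]
Given any rewards $H_s(x,y_{1:s})$ and noise laws $\mu_s$, the \emph{associated value functions} are
\begin{equation}\label{eq:U}
U_n=H_n,\qquad U_s(h)=\max\Big(H_s(h),\int U_{s+1}(h,y)\,\mu_{s+1}(dy)\Big),\qquad h=(x,y_{1:s}).
\end{equation}
For integrable rewards, $U_0(x)$ is the supremum of the expected reward over the stopping times of the noise filtration; see \citet[Theorem~6.18]{FS16}. For $H_s=G_s$ and $\mu_s=\nu_s$ we have $U_0=V$.

Letting $\varepsilon\to0$ in Assumption~\ref{ass:reward} gives $|g_d(t,x)|\leq cd^q(1+\|x\|)$. Under Assumptions~\ref{ass:dyn} and~\ref{ass:reward}, iterating the moment bound therefore gives, along $y_{1:n}=Y_{1:n}$,
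\begin{equation}\label{eq:moments}
\|\xi_s\|_{L^{2\bar p}}+\|G_s\|_{L^{2\bar p}}\lesssim1+\|x\|.
\end{equation}
Under Assumption~\ref{ass:par} we have instead
\begin{equation}\label{eq:pathgrowth}
|G_s(x,y_{1:s})|\lesssim(1+\|x\|)\prod_{i\leq s}(1+\|y_i\|).
\end{equation}
In both cases $|V(x)|\leq\sum_s\E[|G_s|]\lesssim1+\|x\|$. The next lemma reduces the upper bounds to approximation on the cubes $Q_J=[-2^J,2^J]^d$.

\begin{lemma}\label{lem:global}
Let $k\geq2$ and $r>0$. Suppose that for all $d,J$ there is a network $\psi$ with $\size(\psi)\lesssim2^{rJ}$ and $|V(x)-\psi(x)|\lesssim2^{-J}(1+\|x\|)^k$ on $Q_J$. Then there are $\kappa,\fq$ such that, for all $d$ and $\varepsilon\in(0,1]$, some network of size at most $\kappa(d\log(e/\varepsilon))^{\fq}\varepsilon^{-r}$ has error at most $\varepsilon(1+\|x\|)^k$ on $\R^d$. If $\dep(\psi)\lesssim1$, these networks have polylogarithmic depth.
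\end{lemma}
\begin{proof}
Let $M=\sup_{Q_J}|V|\lesssim2^J$ and replace $\psi$ by $\clip_M\circ\psi$. This does not increase the error on $Q_J$. Outside $Q_J$ we have $\|x\|>2^J$, and the error is at most $|V(x)|+M\lesssim1+\|x\|\leq2^{-J}(1+\|x\|)^2$. So for some $C$ the error is at most $(2dJ)^C2^{-J}(1+\|x\|)^k$ everywhere. Take the least $J\geq1$ with $(2dJ)^C2^{-J}\leq\varepsilon$. By minimality $2^J\leq2(2dJ)^C/\varepsilon$, hence $J=O(\log(2d/\varepsilon))$. The bounds on size and depth follow.
\end{proof}

\begin{lemma}\label{lem:par}
Consider families of maps between spaces whose dimensions are polynomial in $d$. Affine maps with polynomially bounded coefficients are parallelizable. So are maps each of whose components is a product of two coordinates or a maximum of some coordinates. If $F$ and $F'$ are parallelizable, then so are $(F,F')$ and $F'\circ F$, whenever they are defined.
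\end{lemma}
\begin{proof}
For the basic maps, (a) in Definition~\ref{def:par} is clear. For (b), round the coefficients to $O(b+\log d)$ binary places and compute exactly with the circuits of Section~\ref{subsec:circuits}. The claim on $(F,F')$ is clear.

For the composition, $F$ maps $[-2^b,2^b]^{k_d}$ into the cube of radius $2^{b_1}-1$ for some $b_1=O(b+\log d)$. On the cube of radius $2^{b_1}$, the norm and the Lipschitz constant of $F'$ are at most $2^{b_2}$ with $b_2=O(b+\log d)$. This gives (a). For (b), run the circuit for $F$ with parameter $b+b_2+1$. Then run the circuit for $F'$, taking as parameter the larger of $b+1$ and the length of the first output. Each stage contributes at most $2^{-b-1}$ to the error, and the total depth is $O(\log(2db))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{subsec:proofgeneral}
We emulate the reward along a path by networks and combine these in a nested multilevel estimator. A median of independent copies is then accurate on the whole cube.

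\begin{proof}[Proof of Theorem~\ref{thm:general}]
The case $t=T$ follows directly from Assumption~\ref{ass:reward}. Let $t<T$ and put $w(x)=(1+\|x\|)^{\bar p}$.

\textbf{1. Emulating a path:} For $0\leq j\leq J$ set $\delta=2^{-\lambda j}$, $M=\delta^{-\beta}$ and $\delta_s=\delta^{(1+\zeta)^{n-s}}$ for $1\leq s\leq n$. Define
\[
\hat\xi_0=x,\qquad\hat\xi_s=\eta_{\delta_s,d,t+s-1}(\hat\xi_{s-1},y_s),\qquad
\Phi_{s,j}(x,y_{1:s})=\clip_M\big(\phi_{2^{-j},d,t+s}(\hat\xi_s)\big).
\]
For fixed $y_{1:s}$ this is a network in $x$. Its depth does not depend on $y_{1:s}$, and its size and depth are $\lesssim2^{\bar\alpha j}$ by \eqref{eq:alphabar}. The Lipschitz constants of all these networks have a common bound $\Lambda_0\geq1$ with $\log\Lambda_0\lesssim1$. We claim that
\begin{equation}\label{eq:emulation}
\|(G_s-\Phi_{s,j})(x,Y_{1:s})\|_{L^2}\lesssim2^{-j}w(x),\qquad x\in\R^d.
\end{equation}

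Let $\mathcal E$ be the event that all $\|\xi_i\|$ and $\|Y_i\|$ are at most $M$, and let $Z=1+\sum_{i=0}^n\|\xi_i\|^p+\sum_{i=1}^n\|Y_i\|^p$. By \eqref{eq:moments} and Markov's inequality, $\|Z\|_{L^2}\lesssim w(x)$ and $\P(\mathcal E^c)\lesssim M^{-2\bar p}w(x)^2$. Since $M\leq\delta_s^{-\beta}$, on $\mathcal E$ we have
\[
\|\xi_s-\hat\xi_s\|\leq cd^q\big(\delta_sZ+\delta_s^{-\zeta}\|\xi_{s-1}-\hat\xi_{s-1}\|\big).
\]
As $\delta_{s-1}\delta_s^{-\zeta}=\delta_s$, induction gives $\|\xi_s-\hat\xi_s\|\lesssim\delta_sZ\leq2^{-j}Z$ on $\mathcal E$. Assumption~\ref{ass:reward} and the bound $|z-\clip_M(z)|\leq M^{1-\bar p}|z|^{\bar p}$ now yield
\[
|G_s-\Phi_{s,j}|\lesssim M^{1-\bar p}|G_s|^{\bar p}+2^{-j}Z+M\one_{\mathcal E^c}.
\]
The $L^2$-norm of the right-hand side is $\lesssim(M^{1-\bar p}+2^{-j})w(x)$, and $M^{1-\bar p}\leq2^{-j}$ by the choice of $\lambda$. This proves \eqref{eq:emulation}.

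\textbf{2. The multilevel estimator:} Define random functions of $h=(x,y_{1:s})$ by $\hat U_{s,-1}=0$, $\hat U_{n,j}=\Phi_{n,j}$ and, for $s<n$ and $0\leq j\leq J$,
\begin{equation}\label{eq:mlmc}
\hat U_{s,j}(h)=\max\Big(\Phi_{s,j}(h),\ \sum_{i=0}^j4^{i-j}\sum_{l=1}^{4^{j-i}}\big(\hat U^{i,l}_{s+1,i}-\hat U^{i,l}_{s+1,i-1}\big)(h,Y^{i,l})\Big).
\end{equation}
Here $Y^{i,l}$ has law $\nu_{s+1}$ and $\hat U^{i,l}_{s+1,k}$ is a copy of $\hat U_{s+1,k}$. All these objects are independent of each other and of $Y_{1:n}$.

Let $U_s$ be the value functions associated with $(G_s)$ and $(\nu_s)$, and put $e_{s,j}=\|(\hat U_{s,j}-U_s)(x,Y_{1:s})\|_{L^2}$. By \eqref{eq:moments}, $e_{s,-1}\leq\sum_i\|G_i\|_{L^2}\lesssim w(x)$. Given $Y_{1:s}$, the summands in \eqref{eq:mlmc} are independent, and the mean of the double sum telescopes to $\E[\hat U_{s+1,j}(x,Y_{1:s+1})\,|\,Y_{1:s}]$. Separating bias and variance, we obtain
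\[
e_{s,j}\leq\|G_s-\Phi_{s,j}\|_{L^2}+e_{s+1,j}+\Big(\sum_{i=0}^j4^{i-j}(e_{s+1,i}+e_{s+1,i-1})^2\Big)^{1/2}.
\]
By \eqref{eq:emulation} and backward induction in $s$, $e_{s,j}\lesssim2^{-j}w(x)$. In particular, there is $\epsilon\lesssim2^{-J}$ such that
\begin{equation}\label{eq:pointwise}
\|\hat U_{0,J}(x)-V(x)\|_{L^2}\leq\epsilon\,w(x),\qquad x\in\R^d.
\end{equation}

\textbf{3. Size, depth and Lipschitz constant:} We show inductively that each realization of $\hat U_{s,j}(\cdot,y_{1:s})$ is a network whose depth depends neither on the realization nor on $y_{1:s}$. Let $W_{s,j}$ bound its size and depth. The double sum in \eqref{eq:mlmc} splits into $2j+1$ averages, each over networks of equal depth. We form these averages first. Then we extend them and $\Phi_{s,j}$ to a common depth, add the averages with their signs and take the maximum. This gives
\[
W_{s,j}\lesssim2^{\bar\alpha j}+\sum_{i=0}^j4^{j-i}W_{s+1,i},\qquad\text{hence}\qquad W_{s,j}\lesssim2^{\max(2,\bar\alpha)j}.
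\]
The depth of $\hat U_{0,J}$ exceeds the largest depth of the $\Phi_{s,j}$ by $O(n)$. Every realization of $\hat U_{0,J}$ is Lipschitz with constant $\Lambda=(2J+2)^n\Lambda_0$.

\textbf{4. A uniformly accurate realization:} Let $\mathcal G\subset Q_J$ be a $(2^{-J}/\Lambda)$-net with $\log|\mathcal G|\lesssim1$. By \eqref{eq:pointwise}, the error at a given point $x$ exceeds $2\epsilon w(x)$ with probability at most $1/4$. For the median of an odd number $N$ of independent copies, this probability is at most $e^{-N/8}$ by Hoeffding's inequality. Hence for some $N\lesssim1$ there is a realization $\psi$ of the median with $|\psi-V|\leq2\epsilon w$ on $\mathcal G$.

Both $\psi$ and $\bar U=\E[\hat U_{0,J}]$ are $\Lambda$-Lipschitz, and $|\bar U-V|\leq\epsilon w$ everywhere. For $x\in Q_J$ and a nearest point $x'\in\mathcal G$ it follows that
\[
|\psi(x)-V(x)|\leq2^{1-J}+|\psi(x')-\bar U(x')|+\epsilon w(x)\leq2^{1-J}+3\epsilon w(x')+\epsilon w(x)\lesssim2^{-J}w(x).
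\]
Sorting by pairwise minima and maxima realizes the median by a network of size polynomial in $N$. Thus $\size(\psi)\lesssim2^{\max(2,\bar\alpha)J}$, and $\dep(\psi)\lesssim1$ if the given networks have polylogarithmic depth. Lemma~\ref{lem:global} completes the proof.
\end{proof}

\subsection{Simultaneous evaluation of a formula at many points}
\label{subsec:packing}

It is convenient to describe networks by programs. A \emph{program} is a fixed sequence of instructions acting on real registers. Each instruction has the form $z\leftarrow az'+a'z''+a''$, with arbitrary real constants $a,a',a''$, or $z\leftarrow\varrho(z')$. There is no branching. If each register $z$ is stored as $(\varrho(z),\varrho(-z))$, an instruction becomes one layer. So a program with $w$ registers, including the input, and $N\geq1$ instructions is realized by a network of size $O(wN)$. We use two subroutines.

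\emph{Multiplication by a bit.} If $u\in\{0,1\}$ and $|z|\leq M$, then
\begin{equation}\label{eq:gate}
uz=\varrho\big(z-M(1-u)\big)-\varrho\big(-z-M(1-u)\big).
\end{equation}
We only need this to be correct for finitely many inputs, so a suitable constant $M$ always exists.

\emph{Long division.} Let $\gamma\in(0,1]$. If the fractional part of $z$ is at most $1-\gamma$ and $a$ is an integer, then $\one_{\{z\geq a\}}=\gamma^{-1}(\varrho(z-a+\gamma)-\varrho(z-a))$. Let in addition $0\leq z<2^NM$ for a fixed $M\in\N$. For $k=N-1,\ldots,0$ compute $u_k=\one_{\{z\geq2^kM\}}$ and set $z\leftarrow z-2^kMu_k$. This produces, one after the other, the binary digits of the integer quotient by $M$, and it leaves the remainder. It takes $O(N)$ instructions and $O(1)$ registers, however large $M$ is. Any fixed linear combination of the digits can be accumulated along the way. For integers we take $\gamma=1$.

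A \emph{formula} is a binary tree whose inner nodes are labelled $+$ or $\times$ and whose leaves are variables or rational constants. Its \emph{length} $|F|$ is the number of leaves. Its \emph{degree} is defined by giving every leaf, including the constants, degree one, taking the maximum at sums and adding at products. The degree is at most the length. A formula has \emph{type} $(B,D)$ if its length is at most $B$ and its degree is at most $D$. The following facts are elementary.
\begin{itemize}
\item[(F1)] Substituting formulas of type $(B,D)$ for the variables in a formula of type $(B',D')$ gives type $(BB',DD')$.
\item[(F2)] Each output of a circuit of depth $L$ is given on Boolean inputs by a formula of length $O(2^L)$ with integer constants. Indeed, unfold the circuit and write $u\wedge u'=uu'$ and $\neg u=1+(-1)u$.
\item[(F3)] Each map $\{-K,\ldots,K\}\to\{0,1\}$ is given by a formula of type $(4K+1,2K+1)$ whose constants have denominators dividing $(2K)!$. Indeed, write the interpolation polynomial in Horner form.
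\item[(F4)] If all leaves of a formula of type $(B,D)$ have values in $[0,M]$ with $M\geq1$, then its value lies in $[0,(BM)^D]$. This follows by induction over the tree.
\end{itemize}

\begin{lemma}\label{lem:eval}
A formula $F$ can be evaluated exactly on Boolean inputs $x$ by a program with $O(|F|)$ instructions and $O(\log(2|F|))$ additional registers, whatever its constants are.
\end{lemma}
\begin{proof}
We construct a routine $P(F;z,a)$ that adds $F(x)z$ to the register $a$ and may overwrite $z$. For a constant leaf this is one instruction, and for a variable we use \eqref{eq:gate}. Otherwise let $F_1,F_2$ be the two subtrees, with $|F_1|\leq|F_2|$, and take a free register $z'$.

If $F=F_1+F_2$, set $z'\leftarrow z$ and run $P(F_1;z',a)$. If $F=F_1F_2$, set $z'\leftarrow0$, run $P(F_1;z,z')$ and set $z\leftarrow z'$. In both cases release $z'$ and run $P(F_2;z,a)$.

Each node costs $O(1)$ instructions. An extra register is held only while the smaller subtree is processed, which gives the bound on the registers. Start with $z=1$ and $a=0$.
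\end{proof}

\begin{lemma}\label{lem:packing}
Let $Q\geq2$ be an integer and let $F(x,y)$ be a formula of type $(B,D)$. Suppose that the denominators of its constants have no prime factor larger than $Q$, and that on Boolean inputs it takes integer values in $[-Q,Q]$. Let $I_1,\ldots,I_R$ be fixed non-empty lists of Boolean vectors $y$, of total length $N$, and put $\Gamma=\log(2QNBD)$. Then there is a program with $O(\Gamma)$ additional registers and
\begin{equation}\label{eq:packing}
O\big(\Gamma\,(\sqrt{NBD}+B+RD)\big)
\end{equation}
instructions which, on Boolean input $x$, delivers the sums $\sum_{y\in I_k}F(x,y)$, $k=1,\ldots,R$, one after the other. Only one register has to be kept between two deliveries.
\end{lemma}
\begin{proof}
\textbf{1. Packing:} Let $K=\lceil\sqrt{ND/B}\rceil$. Cut each list into pieces of length $K$, filling up the last piece with dummy points. Multiply $F$ by one more variable, regarded as part of $y$, which equals $0$ at dummy points and $1$ at the others. The type becomes $(B+1,D+1)$. There are $m\leq\min(N,R+N/K)$ pieces, which we number in the order of the lists. Let $\Sigma_i(x)\in[-KQ,KQ]$ be the sum over piece $i$.

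Let $\fp_1<\cdots<\fp_m$ be the first $m$ primes larger than $2KQ$, and let $M=\prod_i\fp_i$. By Chebyshev's estimate, $\log\fp_m=O(\Gamma)$. Every constant of $F$ has a well-defined residue modulo each $\fp_i$.

For $l=1,\ldots,K$ define a formula $F_l(x)$ on the same tree. The leaves that are $x$-variables are kept. Every other leaf is replaced by the integer in $[0,M)$ which, for each $i$, is congruent modulo $\fp_i$ to the value of that leaf at the $l$-th point of piece $i$. Such an integer exists by the Chinese remainder theorem. Reduction modulo $\fp_i$ respects sums and products, so the integer $Z=\sum_{l=1}^KF_l(x)$ satisfies
\[
Z\equiv\Sigma_i(x)\pmod{\fp_i},\qquad i=1,\ldots,m.
\]
By Lemma~\ref{lem:eval}, $Z$ is computed with $O(KB)$ instructions. By (F4), $0\leq Z\leq K((B+1)M)^{D+1}<2^{L}$ for an integer $L=O(mD\Gamma)$.

\textbf{2. Changing the representation:} Let $A$ be the least power of two larger than $L\fp_m$, so that $\log A=O(\Gamma)$. By long division, extract the binary digits $u_k$, $0\leq k<L$, of $Z$ and accumulate
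\[
Z'=\sum_{k<L}u_k\Big[\sum_{i=1}^m(2^k\bmod\fp_i)A^{m-i}\Big]=\sum_{i=1}^mz_iA^{m-i},\qquad z_i=\sum_{k<L}u_k\,(2^k\bmod\fp_i).
\]
Each bracket is a single constant, so this takes $O(L)$ instructions. We have $0\leq z_i<A$ and $z_i\equiv Z\equiv\Sigma_i(x)$ modulo $\fp_i$.

\textbf{3. Reading off the sums:} For $i=1,\ldots,m$, long division of the register $Z'$ by $A^{m-i}$ gives the quotient $z_i$ and leaves the remaining terms in that register. Since $0\leq\Sigma_i+KQ<\fp_i$, a second long division gives $\Sigma_i=((z_i+KQ)\bmod\fp_i)-KQ$. Both take $O(\Gamma)$ instructions. Adding the $\Sigma_i$ that belong to one list gives the next required sum.

The total number of instructions is $O(KB+mD\Gamma)$. Since $KB\leq\sqrt{NBD}+B$ and $mD\leq RD+\sqrt{NBD}$, this proves \eqref{eq:packing}.
\end{proof}

\subsection{Optimal stopping on a finite state space}
\label{subsec:finite}

Lemma~\ref{lem:packing} is only useful for formulas of small degree, and the degree of a composition is in general the product of the degrees. The next proof avoids a loss at each date as follows. An estimator of accuracy $2^{-j}$ uses the level $i$ estimator of the next date only through sums of $4^k$ terms with $i+k\leq j$. Such a sum differs from four times the sum over a quarter of the sample by an integer of order $2^k$. The digits of this integer are polynomials of degree about $2^k$ in it. So if level $i$ has degree about $2^i$, then level $j$ has degree about $2^k2^i\leq2^j$.

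\begin{proposition}\label{prop:finite}
Let $\ell\lesssim1$ and $\mathcal H_s=(\{0,1\}^\ell)^{s+1}$, and let $\mu_1,\ldots,\mu_n$ be arbitrary laws on $\{0,1\}^\ell$. Let $H_s\colon\mathcal H_s\to\D_\ell\cap[-1,1]$, $0\leq s\leq n$, be rewards whose digits are computed by circuits of depth $O(\log(2dJ))$, and let $U_s$ be the associated value functions. Then there is a program with $\lesssim1$ registers and $\lesssim2^{r_nJ}$ instructions whose output $v(x)$ satisfies $|v(x)-U_0(x)|\lesssim2^{-J}$ for all $x\in\{0,1\}^\ell$.
\end{proposition}

\begin{proof}
\textbf{1. A deterministic multilevel scheme:} By backward induction in $s$ we construct functions $v_{s,j}\colon\mathcal H_s\to2^{-j}\Z$, $0\leq j\leq J$, with
\begin{equation}\label{eq:vacc}
\max_{\mathcal H_s}|v_{s,j}-U_s|\lesssim2^{-j}.
\end{equation}
Put $v_{s,-1}=0$ and $u_{s,j}=2^j(v_{s,j}-v_{s,j-1})$. Then $u_{s,j}$ is integer-valued, and \eqref{eq:vacc} together with $|U_s|\leq1$ gives $|u_{s,j}|\lesssim1$.

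Start with $v_{n,j}=\lfloor H_n\rfloor_j$. Let $s<n$ and suppose that the functions for $s+1$ are given. For points $y^1,\ldots,y^{4^J}\in\{0,1\}^\ell$ set
\[
S_{s,i,k}(h)=\sum_{l=1}^{4^k}u_{s+1,i}(h,y^l),\qquad h\in\mathcal H_s,\quad 0\leq i,k\leq J.
\]
Draw the points independently from $\mu_{s+1}$, and let $A\lesssim1$ bound all $|u_{s+1,i}|$. By Hoeffding's inequality, $S_{s,i,k}(h)$ deviates from its mean by more than $\vartheta A2^k$ with probability at most $2e^{-\vartheta^2/2}$. There are at most $(J+1)^22^{n\ell}$ triples $(h,i,k)$. A union bound with a suitable $\vartheta\lesssim1$ therefore allows us to fix the points, depending on $s$, so that
\begin{equation}\label{eq:conc}
\Big|S_{s,i,k}(h)-4^k\int u_{s+1,i}(h,y)\,\mu_{s+1}(dy)\Big|\lesssim2^k\qquad\text{for all }h,i,k.
\end{equation}
Define
\begin{equation}\label{eq:vdef}
v_{s,j}(h)=\Big\lfloor\max\Big(H_s(h),\ \sum_{i=0}^j2^{-i}4^{i-j}S_{s,i,j-i}(h)\Big)\Big\rfloor_j.
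\end{equation}
Since $v_{s+1,j}=\sum_{i\leq j}2^{-i}u_{s+1,i}$, the sum in \eqref{eq:vdef} differs from $\int v_{s+1,j}(h,y)\mu_{s+1}(dy)$ by $\lesssim\sum_{i\leq j}2^{-i}2^{i-j}\lesssim2^{-j}$. Comparison with \eqref{eq:U} proves \eqref{eq:vacc} for $s$. The program will compute $v=v_{0,J}$ exactly.

\textbf{2. Formulas of small degree:} We claim that $u_{s,j}$ is given on all of $\mathcal H_s$ by a formula in the bits of $h$ of type $(B_{s,j},D_{s,j})$, where
\begin{equation}\label{eq:types}
B_{s,j}\lesssim8^j,\quad D_{s,j}\lesssim2^j\quad(s<n),\qquad\quad B_{n,j},\,D_{n,j}\lesssim1,
\end{equation}
and that all prime factors of the denominators are $\lesssim2^J$.

The function $u_{s,j}$ is an affine combination, with dyadic coefficients, of the digits of $v_{s,j}$ and $v_{s,j-1}$, and there are $\lesssim1$ such digits. So it suffices to prove the claim for the digits of $v_{s,j}$. For $s=n$ it follows from (F2). Let $s<n$ and assume the claim for $s+1$. Put
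\[
\Delta_{i,0}=S_{s,i,0},\qquad\Delta_{i,k}=S_{s,i,k}-4S_{s,i,k-1}\quad(k\geq1).
\]
These functions are integer-valued. For $k\geq1$ the means in \eqref{eq:conc} cancel, so $|\Delta_{i,k}|\lesssim2^k$ on $\mathcal H_s$. This also holds for $k=0$. By the induction hypothesis, $\Delta_{i,k}$ has a formula of length $\lesssim4^k8^i$ and degree $\lesssim2^i$. By (F3) and (F1), each digit of $\Delta_{i,k}$ therefore has a formula of
\begin{equation}\label{eq:digits}
\text{length}\ \lesssim2^k\cdot4^k8^i=8^{i+k}\qquad\text{and degree}\ \lesssim2^k\cdot2^i=2^{i+k}.
\end{equation}
The new denominators have prime factors $\lesssim2^k$. By telescoping, \eqref{eq:vdef} can be written as
\[
v_{s,j}=\Big\lfloor\max\Big(H_s,\ \sum_{i+k\leq j}2^{-i-2k}\Delta_{i,k}\Big)\Big\rfloor_j.
\]
This expression involves $\lesssim1$ numbers of length $\lesssim1$. By Section~\ref{subsec:circuits} and (F2), each digit of $v_{s,j}$ is a formula of length $\lesssim1$ in the bits of $h$ and the digits of the $\Delta_{i,k}$ with $i+k\leq j$. Substituting \eqref{eq:digits} and using (F1) proves \eqref{eq:types}.

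\textbf{3. The program:} We evaluate the fine levels one at a time and the coarse levels simultaneously. Define the real thresholds
\[
j_0=J,\qquad j_s=\frac{2^{n-1}-2^{s-1}}{2^n-1}\,J\quad(1\leq s\leq n).
\]
A direct calculation gives
\begin{equation}\label{eq:thresholds}
0=j_n\leq\cdots\leq j_1=(r_n-1)J\leq J/2,\qquad 2(J-j_s)+j_{s+1}\leq r_nJ\quad(0\leq s<n),
\end{equation}
with equality in the last relation for $s\geq1$. Call a pair $(s,i)$ with $0\leq s<n$ and $0\leq i\leq J$ \emph{packed} if $i\leq j_{s+1}$ or $s=n-1$.

A \emph{call} of date $s<n$ and level $j$ evaluates $v_{s,j}(x,y_{1:s})$ by \eqref{eq:vdef}, for a fixed $y_{1:s}$. It needs the sums $S_{s,i,j-i}(x,y_{1:s})$ for $i\leq j$. If $(s,i)$ is packed, the call requests this sum from a supply described below. Otherwise it obtains each of the $4^{j-i}$ terms from two calls of date $s+1$, with levels $i$ and $i-1$, and accumulates the results. We start with one call of date $0$ and level $J$, and carry out the calls in depth-first order.

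The tree of calls, the points $y_{1:s}$ and the order of the requests do not depend on $x$. For a packed pair $(s,i)$, each request is thus the sum of $u_{s+1,i}(x,\cdot)$ over a fixed list of points $(y_{1:s},y^l)$. We serve all requests for this pair by one instance of Lemma~\ref{lem:packing}, with the lists in the order in which they are requested. By Step~2 the lemma applies with $Q\lesssim2^J$ and $\Gamma\lesssim1$.

Within a call, $H_s$ is evaluated by (F2) and Lemma~\ref{lem:eval}. The argument of $\lfloor\cdot\rfloor_j$ is a number of length $\lesssim1$, so it can be rounded by long division after scaling and shifting. If we charge each accumulation to the call or request that produced the summand, then every call costs $\lesssim1$ instructions. At most $n$ calls are open at any time and there are at most $n(J+1)$ supplies. Hence $\lesssim1$ registers suffice.

\textbf{4. Counting the instructions:} Give a call of level $j$ the weight $4^j$. The calls it makes directly have total weight at most $\sum_{i\leq j}4^{j-i}(4^i+4^{i-1})\leq2(J+1)4^j$. So the calls of any one date have total weight $\lesssim4^J$. A call of date $s$ has level larger than $j_s-1$, and therefore the number of such calls is
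\[
R_s\lesssim4^{J-j_s}.
\]
For a packed pair $(s,i)$ there are at most $R_s$ lists. A call of level $j\geq i$ contributes a list of length $4^{j-i}$, so the total length is $\lesssim4^{J-i}$.

If $s<n-1$, then \eqref{eq:packing} and \eqref{eq:types} bound the cost of the supply for $(s,i)$ by
\[
\lesssim\sqrt{4^{J-i}\,8^i\,2^i}+8^i+R_s2^i\lesssim2^{J+j_{s+1}}+2^{2(J-j_s)+j_{s+1}}.
\]
Here we used $i\leq j_{s+1}\leq J/2$, which gives $8^i\leq2^{J+i}$. If $s=n-1$, the cost is $\lesssim2^J+R_{n-1}$, which is the same bound because $j_n=0$. By \eqref{eq:thresholds}, each supply costs $\lesssim2^{r_nJ}$ instructions, and also $R_s\lesssim2^{r_nJ}$ for all $s$. Summing over the supplies and the calls completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proofmain}

It remains to bring the problem into the form of Proposition~\ref{prop:finite} and to obtain digits from a real input.

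\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{1. Bounded rewards by a change of measure:} Let $m_s=\E[1+\|Y_s\|]\lesssim1$ and define
\[
\tilde\nu_s(dy)=\frac{1+\|y\|}{m_s}\,\nu_s(dy),\qquad\omega_s(y)=\frac{m_s}{1+\|y\|}\one_{\{\|y\|\leq2^J\}},\qquad\tilde G_s=G_s\prod_{i\leq s}\omega_i(y_i).
\]
By \eqref{eq:pathgrowth} there is a power of two $A$ with $1\leq A\lesssim1$ and $|\tilde G_s|\leq A(1+\|x\|_\infty)$ everywhere. Let $\tilde V$ be the initial value function associated with $(\tilde G_s)$ and the probability measures $(\tilde\nu_s)$.

We have $\omega_s\tilde\nu_s=\one_{\{\|y\|\leq2^J\}}\nu_s$. For a stopping time $\tau$, the event $\{\tau=s\}$ depends only on $y_{1:s}$. Hence the expected reward of $\tau$ in the new problem equals $\E[G_\tau\one_{\{\|Y_i\|\leq2^J\text{ for all }i\leq\tau\}}]$. Moreover, $\E[(1+\|Y_i\|)\one_{\{\|Y_i\|>2^J\}}]\leq2^{-J}\E[(1+\|Y_i\|)^2]$. With \eqref{eq:pathgrowth} and independence we obtain
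\begin{equation}\label{eq:tilt}
|V(x)-\tilde V(x)|\leq\sum_{1\leq i\leq s\leq n}\E\big[|G_s|\one_{\{\|Y_i\|>2^J\}}\big]\lesssim2^{-J}(1+\|x\|).
\end{equation}

\textbf{2. Discretization:} Put $z_s=(y_s,\omega_s(y_s))$ if $\|y_s\|\leq2^J$, and $z_s=0$ otherwise. Then $\tilde G_s=F_s(x,z_{1:s})$, where
\[
F_s\big(x,(y_1,a_1),\ldots,(y_s,a_s)\big)=G_s(x,y_{1:s})\,a_1\cdots a_s.
\]
By Lemma~\ref{lem:par}, $F_s$ is parallelizable. For $x\in Q_{J+1}$ its arguments lie in a cube of radius $2^{b_0}$ with an integer $b_0=O(J+\log d)$. Choose $b\geq b_0$ with $b=O(J+\log d)$ so large that $2^{b-J-1}\geq1$ bounds the Lipschitz constants of all $F_s$ on this cube. Let $\bar z_s$ be $z_s$ rounded to $\D_b^{d+1}$, and let $\mu_s$ be the law of its digits under $\tilde\nu_s$.

Call $\bar x\in\D_b^d$ a \emph{neighbour} of $x\in Q_J$ if $\|x-\bar x\|_\infty\leq2^{-b}$. For a neighbour, the output $\bar F_s(\bar x,\bar z_{1:s})$ of the circuit for $F_s$ with parameter $b$ differs from $\tilde G_s(x,y_{1:s})$ by at most $2^{-J}$. Let $k(\bar x)$ be the least integer $k\geq0$ with $\|\bar x\|_\infty\leq2^k$, and define
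\[
\varsigma(\bar x)=4A\,2^{k(\bar x)},\qquad H_s(\bar x,\bar z_{1:s})=\clip_1\big(\bar F_s(\bar x,\bar z_{1:s})/\varsigma(\bar x)\big).
\]
Then $A(1+\|x\|_\infty)\leq\varsigma(\bar x)\lesssim1+\|x\|$. So clipping does not increase the error, and $|\tilde G_s-\varsigma(\bar x)H_s|\leq2^{-J}$ for all $y_{1:s}$. If $U_s$ are the value functions associated with $(H_s)$ and $(\mu_s)$, backward induction in \eqref{eq:U} gives
\begin{equation}\label{eq:discr}
|\tilde V(x)-\varsigma(\bar x)U_0(\bar x)|\leq2^{-J}.
\end{equation}

The digits of $H_s$ are computed by a circuit of depth $O(\log(2dJ))$. Indeed, one performs the shift for each of the $b+1$ possible values of $k(\bar x)$, selects the right one by comparisons and clips. Because of the final clipping, this circuit defines $H_s$ with values in $[-1,1]$ on all bit strings. After padding the strings to a common length $\ell\lesssim1$, Proposition~\ref{prop:finite} applies and yields a program for $v(\bar x)$. We multiply its output by $\varsigma(\bar x)=\sum_k4A2^k\one_{\{k(\bar x)=k\}}$, using Lemma~\ref{lem:eval} for the indicators and \eqref{eq:gate} for the products. By \eqref{eq:tilt} and \eqref{eq:discr}, the resulting program $\Pi$ satisfies
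\begin{equation}\label{eq:neighbour}
|V(x)-\Pi(\text{digits of }\bar x)|\lesssim2^{-J}(1+\|x\|)
\end{equation}
for every $x\in Q_J$ and every neighbour $\bar x$. It has $\lesssim1$ registers and $\lesssim2^{r_nJ}$ instructions.

\textbf{3. Real inputs:} Let $\gamma=1/(2d+1)$. For $x\in Q_J$ and $l=0,\ldots,2d$ put
\[
a^l_i=2^b(x_i+2^b)+l\gamma,\qquad\bar x^l_i=2^{-b}\lfloor a^l_i\rfloor-2^b,\qquad i=1,\ldots,d.
\]
Each $\bar x^l$ is a neighbour of $x$, and the digits of $\bar x^l_i$ are the binary digits of $\lfloor a^l_i\rfloor$. Long division with parameter $\gamma$ returns them correctly unless the fractional part of $a^l_i$ lies in $(1-\gamma,1)$. For each $i$ this happens for at most one $l$. So for at least $d+1$ values of $l$ all digits are correct.

Run $\Pi$ on each of the $2d+1$ results, whether correct or not, and let $\psi(x)$ be the median of the outputs. A majority of the outputs satisfies \eqref{eq:neighbour}, and hence so does the median. The complete program has $\lesssim1$ registers and $\lesssim2^{r_nJ}$ instructions, so $\size(\psi)\lesssim2^{r_nJ}$. Lemma~\ref{lem:global} with $k=2$ gives the asserted bounds. The last statement of the theorem follows because $r_{T-t}\leq r_T<3/2$.
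\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{subsec:prooflower}

As in \cite{Yar17}, the argument compares the number of sign patterns of the target functions with that of the networks. We generate the patterns by Fourier analysis on a discrete cube; see \cite{LWW21} for a related construction. We use the following result of \cite{BHLM19}: the ReLU networks with a fixed architecture of depth $L$ and with $W$ parameters form a class of pseudo-dimension $O(WL\log(2W))$. By Sauer's lemma, a class of pseudo-dimension $D$ produces at most $(N+1)^D$ patterns $(\one_{\{\psi(x_i)>a_i\}})_{i\leq N}$ for given points $x_i$ and thresholds $a_i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{1. A family of models:} Let $k=d-1$, $\Xi=\{1,2\}^k$ and $N=2^k\geq8$. For $\xi\in\Xi$ put $x(\xi)=d\cdot(\xi/(5k),1)$, and let $\rho^d$ be the uniform distribution on these $N$ points. Let $\pi$ be a probability distribution on $\Xi\times\{0,\ldots,5k\}$. Let $L^d$ have drift $-\log5$ in each coordinate and jumps at rate one, where a jump equals
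\[
\Big(\log v_1,\ldots,\log v_k,\ \log\big(5-\tfrac{r}{5k}\big)\Big)\qquad\text{with probability }\pi(v,r).
\]
Start at $x(\xi)$ at time $T-1$. The immediate reward is zero. If there is exactly one jump $(v,r)$ in the last period, the reward at time $T$ is $(r-\xi\cdot v)^+/(25k)$. After two or more jumps the last coordinate is at least $16d/5$, and the reward is zero. Hence
\begin{equation}\label{eq:lowerV}
V_d(T-1,x(\xi))=e^{-1}g_d\big(T,x(\xi)/5\big)+\frac1{25ek}\sum_{v,r}\pi(v,r)\,(r-\xi\cdot v)^+.
\end{equation}

\textbf{2. Encoding sign patterns:} Let $\chi(z)=(-1)^z$ for integers $0\leq z\leq4k$ and $\chi(z)=0$ for $z>4k$. Its second differences $a_r=\chi(r-1)-2\chi(r)+\chi(r+1)$ satisfy $|a_r|\leq4$ and vanish for $r>4k+1$. Summing twice gives
\[
\sum_{r=1}^{5k}a_r(r-z)^+=(-1)^z,\qquad z\in\{0,\ldots,4k\}.
\]
The matrix $((-1)^{\xi\cdot v})_{\xi,v\in\Xi}$ is a Walsh--Hadamard matrix. Thus every $\sigma\in\{-1,1\}^\Xi$ can be written as $\sigma(\xi)=\sum_v\hat\sigma(v)(-1)^{\xi\cdot v}$ with $\hat\sigma(v)=N^{-1}\sum_\xi\sigma(\xi)(-1)^{\xi\cdot v}$.

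Call $\sigma$ \emph{flat} if $\max_v|\hat\sigma(v)|\leq u:=3\sqrt{k/N}$. By Hoeffding's inequality, the proportion of patterns that are not flat is at most $2Ne^{-9k/2}\leq1/2$. For flat $\sigma$ define
\[
\pi_\sigma(v,r)=\frac1{10kN}\Big(1+\frac{a_r\hat\sigma(v)}{4u}\Big),\qquad v\in\Xi,\quad1\leq r\leq5k.
\]
These numbers are non-negative and their sum is at most one. We place the remaining mass at $r=0$, where it does not contribute to \eqref{eq:lowerV}. The value function of the resulting model satisfies
\[
V_d^\sigma(T-1,x(\xi))=B(\xi)+\gamma\,\sigma(\xi),\qquad\gamma=\frac1{3000\,e\,k^{5/2}\sqrt N},
\]
where $B$ does not depend on $\sigma$.

Suppose that $\psi$ approximates $V_d^\sigma(T-1,\cdot)$ within $\gamma/4$ in $L^2(\rho^d)$. By Chebyshev's inequality, its pattern $(\one_{\{\psi(x(\xi))>B(\xi)\}})_\xi$ differs from $(\one_{\{\sigma(\xi)=1\}})_\xi$ in at most $N/16$ places. The binary entropy of $1/16$ is less than $0.34$, so one pattern can serve at most $2^{0.34N}$ different $\sigma$.

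\textbf{3. Counting networks:} Let $1\leq P\leq N$ and consider the networks with $\size\cdot\dep\leq P$. Apart from the zero function, they have a depth $L\leq P$ and size at most $W=\lfloor P/L\rfloor$. Hidden neurons without a non-zero incoming weight or bias output zero, and there are at most $W$ other hidden neurons. So we may assume that all hidden layers have width $W$. The positions of the non-zero parameters can then be chosen in $N^{O(W)}$ ways, and each choice is an architecture with $O(W)$ parameters and depth at most $L$.

By the results quoted above, each architecture produces at most $(N+1)^{O(P\log(2P))}$ patterns. Summing over $L$ and over the architectures, the number of patterns is at most $2^{C_0Pk^2}$ for an absolute constant $C_0\geq1$.

Take $P=N/(2C_0k^2)$. Then there are at most $2^{N/2}$ patterns. This also holds if $P<1$, when only the zero function occurs. These patterns serve at most $2^{0.84N}<2^{N-1}$ different $\sigma$. Hence there is a flat $\sigma$ for which every network with error at most $\gamma/4$ has $\size\cdot\dep>P$. For a sufficiently small absolute constant $c_0$ we have $\varepsilon_d\leq\gamma/4$ and $P\geq c_0d^{-2}2^d$, and the theorem follows.
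\end{proof}

\end{document}
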